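\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb,amsthm,amsmath,url}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ques}{Question}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{pf}[1][Proof]{{\noindent\it #1:}}{\hfill $\blacksquare$\par}
\newcommand{\st}{\mathrm{st}}

\begin{document}

\title{Sharp bounds on the number of files in coded distributed computing with fixed computation load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded distributed computing with $K$ nodes and computation load $r$, the optimal coding gain is $r$, and the classical scheme attains it with $\binom Kr$ files. We study how far the number of files can be reduced when $r\geq2$ is fixed, $K$ tends to infinity and the storage is balanced. The shuffle is arbitrary, and may be nonlinear and interactive.
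We first prove that an asymptotically optimal communication load requires $(1-2^{1-r}-o(1))\binom Kr$ files, which matches a known construction.
We then consider schemes with $o(K^r)$ files, each stored at exactly $r$ nodes. In this range, schemes based on placement delivery arrays or resolvable designs have gain at most $r-1$. We show that the best possible gain lies strictly between $r-1$ and $r$, and that for large $r$ it equals
$$r-\Big(\frac14+o(1)\Big)\frac{(\log_2 r)^2}{r}.$$
This gain is attained, for sufficiently long intermediate values, by a new shuffle in which some coded packets are relayed on top of others and are never sent alone. The converses follow from a growth inequality for the entropy of the shuffle.
\end{abstract}

\section{Introduction}
In a MapReduce system \cite{DG}, the nodes first process the files that they store and then exchange intermediate values. This exchange, called the shuffle, is often the slowest part of the job. Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} showed that repeated computation can be traded for communication. If each file is stored at $r$ of the $K$ nodes on average, where $r$ is an integer, then the least possible communication load is
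\begin{equation*}
L^*=\frac1r\Big(1-\frac rK\Big).
\end{equation*}
The factor $r$ saved over an uncoded shuffle is called the coding gain. The optimal scheme is a close relative of the coded caching schemes for a shared link \cite{MN} and for device-to-device (D2D) networks \cite{JCM}. It has the same weakness as these schemes: the input must be cut into $\binom Kr$ files.

Many constructions use fewer files. They come from placement delivery arrays (PDAs) \cite{YCTC,YWYT}, resolvable designs \cite{KR} and hypercubes \cite{WCJ}, among other objects. For instance, Konstantinidis and Ramamoorthy \cite{KR} obtain the gain $r-1$ with $(K/r)^{r-1}$ files. When the full gain $r$ is required, the known savings with balanced storage are much smaller. In the language of D2D caching, Wang, Cheng, Yan and Tang \cite{WCYT} found a placement with $K^2/4$ parts for $r=2$, and proved that it is optimal among D2D PDAs. Zhang, Caire and Ji \cite{ZCJ} showed that for every $r$ about a fraction $2^{1-r}$ of the $\binom Kr$ parts can be left out.

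The lower bounds on the number of files that we know of assume a shuffle built from multicast groups, in which each receiver decodes a wanted packet from a single XOR. Xu, Xu, Ge and Liu \cite{XXGL} proposed shuffles without multicast groups, in which XORs belonging to different groups are combined. They also gave an optimal scheme for $K=4$ and $r=2$ with four files instead of six. They closed by asking, for constant $r$, whether the optimal load or a load close to it can be reached with few files \cite[Question VII.2]{XXGL}.

We answer this question for loads near the optimum. Throughout, $r\geq2$ is fixed, $K\to\infty$, every output function is reduced at one node, and the storage is balanced. No structure is imposed on the shuffle. The results are stated formally in Theorems~\ref{thm:threshold} and~\ref{thm:gain}.
\begin{enumerate}
\item We find the number of files needed for the load $(1+o(1))L^*$. It is $(1-2^{1-r}+o(1))\binom Kr$. So the placement of \cite{ZCJ}, whose smallest case is the four-file example of \cite{XXGL}, cannot be improved asymptotically by any shuffle.
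\item We construct relay schemes with $o(K^r)$ files whose gain exceeds $r-1$, which is the limit for multicast groups. The gain is $r-\frac34$ for every $r\ge2$, and $r-(\frac14+o(1))(\log_2r)^2/r$ for large $r$. Thus giving up multicast groups recovers almost all of the last unit of gain. The schemes need sufficiently long intermediate values.
\item We prove that the second of these gains is best possible, including the constant $\frac14$, among all schemes with $o(K^r)$ files in which each file is stored at exactly $r$ nodes.
\end{enumerate}

Section~\ref{pre} gives the model and the main theorems. Section~\ref{framework} develops entropy inequalities that hold for every shuffle. Section~\ref{threshold} applies them to schemes with asymptotically optimal load. The relay schemes are presented in Section~\ref{relay}, and the matching converse in Section~\ref{converse}. Section~\ref{conclusion} lists two open questions.

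\section{Preliminary}\label{pre}
Logarithms are to base $2$. We write $[n]=\{1,\ldots,n\}$, $S+v=S\cup\{v\}$ and $S-v=S\setminus\{v\}$. We always put $k=r+1$.

\subsection{Distributed computing}
We use the model of \cite{LMYA}. There are $K$ nodes, $N$ files and $Q$ output functions. Each function is reduced at one node, and each node reduces $Q/K$ functions. Let $w_{u,n}$ be the list of intermediate values that node $u$ needs from file $n$. The $w_{u,n}$ are independent and uniform on $\mathbb F_2^B$, and a scheme may choose the length $B$.

In the map phase, file $n$ is stored at a nonempty set $F_n\subseteq[K]$, and every node of $F_n$ computes $w_{u,n}$ for all $u$. The computation load is $r=\frac1N\sum_n|F_n|$. In the shuffle phase, messages $X_1,X_2,\ldots$ are broadcast, with senders and lengths fixed in advance. Each message is an arbitrary function of the values computed by its sender and of the earlier messages. In the reduce phase, node $u$ must recover $w_{u,1},\ldots,w_{u,N}$ without error from its own values and the transcript $X=(X_1,X_2,\ldots)$. The communication load $L$ is the length of $X$ divided by $KNB$.

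\begin{dfn}
Let $M$ be the largest number of files stored at one node. A scheme is regular if $|F_n|=r$ for every $n$. A sequence of schemes with $K\to\infty$ is balanced if $M=(1+o(1))rN/K$, and it achieves the gain $g$ if $L\leq(1+o(1))/g$. We denote by $g^*(r)$ the supremum of the gains achieved by balanced sequences of regular schemes with $N=o(K^r)$.
\end{dfn}

Some balance condition is needed. Otherwise one node could store every file and act as the server of \cite{MN}, which gives the load $L^*$ with $\binom{K-1}{r-1}$ files. Our main results are the following.

\begin{thm}\label{thm:threshold}
Fix an integer $r\geq2$. Every balanced sequence of schemes with computation load $r$ and $L=(1+o(1))L^*$ satisfies
\begin{equation*}
N\geq\big(1-2^{1-r}-o(1)\big)\binom Kr .
\end{equation*}
The constant $1-2^{1-r}$ is best possible.
\end{thm}

\begin{thm}\label{thm:gain}
For every integer $r\geq2$ we have $r-\frac34\leq g^*(r)\leq r-\frac1{11r}$. As $r\to\infty$,
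\begin{equation*}
g^*(r)=r-\frac{\log^2r+O(\log r\log\log r)}{4r}.
\end{equation*}
\end{thm}

\subsection{Two standard tools}
A set function $f$ is submodular if $f(A)+f(A')\geq f(A\cup A')+f(A\cap A')$, and supermodular if $-f$ is submodular. The next lemma expresses the convexity of the Lov\'asz extension \cite{Lov}. Its first part is a form of Shearer's inequality; see \cite{MT} for background and \cite{JKCP} for its equality cases.

\begin{lem}\label{lem:cover}
Let $f$ be submodular on the subsets of a finite set, with $f(\emptyset)=0$. Let $A_i$ be sets with weights $x_i\geq0$, and put $\mu(\alpha)=\sum_{i:\alpha\in A_i}x_i$.
\begin{enumerate}
\item If $\mu=\mu_0$ on $A$ and $\mu=0$ outside $A$, then $\sum_ix_if(A_i)\geq\mu_0f(A)$.
\item If $f\geq0$ and $\mu\geq\mu_0>0$ on $A$, then some set $C$ with $A\subseteq C\subseteq\bigcup_iA_i$ satisfies $f(C)\leq\mu_0^{-1}\sum_ix_if(A_i)$.
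\end{enumerate}
\end{lem}
\begin{pf}
List the elements in nonincreasing order of $\mu$, and let $z(\alpha)$ be the increase of $f$ when $\alpha$ is added to its predecessors. Submodularity gives $f(A')\geq\sum_{\alpha\in A'}z(\alpha)$ for every $A'$, with equality for initial segments. Hence
\begin{equation*}
\sum_ix_if(A_i)\geq\sum_\alpha\mu(\alpha)z(\alpha)=\int_0^\infty f(\{\mu>y\})\,dy .
\end{equation*}
This proves 1). For 2), take $C=\{\mu>y\}$ with the best $y\in[0,\mu_0)$.
\end{pf}

We also use McDiarmid's inequality \cite{McD}. If a function of independent variables changes by at most $b_i$ when the $i$-th variable is changed, then it differs from its mean by $y$ or more with probability at most $2\exp(-2y^2/\sum_ib_i^2)$.

\section{An entropy framework for arbitrary shuffles}\label{framework}
Fix a scheme. A \emph{request} is a pair $\alpha=(u,n)$ with $u\notin F_n$. It is \emph{made} by $u$ and \emph{stored} at the nodes of $F_n$, and its \emph{support} is $S(\alpha)=F_n+u$. For a set $E$ of requests, a node $v$ and a set $T$ of nodes, put
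\begin{equation*}
E_T=\{\alpha\in E:T\subseteq S(\alpha)\},\qquad E_v=E_{\{v\}},\qquad E_v^{\st}=\{\alpha\in E:\alpha\text{ is stored at }v\}.
\end{equation*}
We measure entropy in units of $B$ bits. Let $w_{\bar E}$ consist of all $w_{u,n}$ with $(u,n)\notin E$. For $A\subseteq E$ define
\begin{equation*}
\rho(E)=H(X\mid w_{\bar E}),\qquad I_E(A)=I(X;w_A\mid w_{\bar E})=\rho(E)-\rho(E\setminus A).
\end{equation*}
Clearly $\rho(\emptyset)=0$ and $\rho(E)\leq LKN$. For $\alpha\in E$ we have $\rho(E)-\rho(E-\alpha)=1-H(w_\alpha\mid X,w_{\bar E})$, which can only decrease as $E$ grows. So $\rho$ is submodular and $I_E$ is supermodular.

\subsection{The basic inequality}
\begin{lem}\label{lem:basic}
Let $E$ be a set of requests, let $C_v\subseteq E_v^{\st}$ for each node $v$, and let $U=\bigcup_vC_v$. Then
\begin{equation}\label{eq:basic}
\sum_vI_E(E_v)\geq|E|+\rho(E)+\sum_vI_E(C_v)-I_E(U).
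\end{equation}
\end{lem}
\begin{pf}
We condition on $w_{\bar E}$ throughout. The values $w_{E_v^{\st}}$ then determine everything that $v$ computes in the map phase. Together with $X$, they determine the values requested by $v$. By the chain rule,
\begin{equation*}
I_E(E_v)=I_E(C_v)+I(X;w_{E_v^{\st}}\mid w_{C_v})+|E_v\setminus E_v^{\st}|.
\end{equation*}
The last terms sum to $|E|$. Expand the middle term over the messages and keep only those sent by $v$. Such a message $X_i$ contributes $H(X_i\mid X_{<i},w_{C_v})\geq H(X_i\mid X_{<i},w_U)$. So the middle terms sum to at least $H(X\mid w_U)=\rho(E)-I_E(U)$.
\end{pf}

The case $C_v=\emptyset$ gives the converse of \cite{LMYA}, in the form
\begin{equation}\label{eq:LMYA}
\rho(E)\geq\sum_{(u,n)\in E}\frac1{|F_n|}.
\end{equation}
To see this, use induction on $|E|$, and let $V$ be the union of the supports of a nonempty $E$. By \eqref{eq:basic}, $(|V|-1)\rho(E)\geq|E|+\sum_{v\in V}\rho(E\setminus E_v)$. After the induction hypothesis is applied, a request with $|F_n|=j$ contributes $1+(|V|-j-1)/j=(|V|-1)/j$ to the right side.

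Call $E$ \emph{regular} if all its supports have size $k$. For such a set define
\begin{equation*}
\Delta(E)=r\rho(E)-|E|,\qquad \eta(E)=k\rho(E)-\sum_vI_E(E_v).
\end{equation*}
Thus $\Delta$ measures the distance from the gain $r$, and $\eta$ is the slack in Shearer's inequality. Lemma~\ref{lem:cover} applied to $-I_E$, together with Lemma~\ref{lem:basic}, gives
\begin{equation}\label{eq:slack}
0\leq\eta(E)\leq\Delta(E),\qquad \Delta(E)\geq\sum_vI_E(C_v)-I_E(U).
\end{equation}

\subsection{A growth inequality}
The second bound in \eqref{eq:slack} says that a shuffle is wasteful if it tells the nodes much about values that they already store. To use it, we need lower bounds for $I_E$ on small sets. We obtain them by passing to an extremal subset of the requests, an idea borrowed from Petridis's proof of Pl\"unnecke's inequality \cite{Pet}.

Give each request a \emph{bonus} $c(\alpha)\geq0$, and write $c(A)=\sum_{\alpha\in A}c(\alpha)$. For a regular set $A$ and a real number $\lambda>0$, put
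\begin{equation*}
\beta(A)=\frac{|A|}r+\frac{c(A)}{r^2},\qquad d(A)=\beta(A)-\rho(A),\qquad \Phi_\lambda(A)=\eta(A)-\lambda d(A).
\end{equation*}
Note that
\begin{equation}\label{eq:d}
r^2d(A)=c(A)-r\Delta(A)\leq c(A).
\end{equation}

\begin{lem}\label{lem:growth}
Let $E$ be a regular set with $\Phi_\lambda(E)\leq\Phi_\lambda(E')$ for all $E'\subseteq E$. Put $D(A)=\beta(A)-I_E(A)$ for $A\subseteq E$. Then $D$ is submodular and nonnegative, and
\begin{equation}\label{eq:growth}
\sum_{|T|=j}D(E_T)\leq\binom{k+\lambda}{j}d(E)\qquad(0\leq j\leq k).
\end{equation}
Moreover, if $C_v\subseteq E_v^{\st}$ for each $v$, and $\alpha$ lies in $m_\alpha$ of the sets $C_v$, then
\begin{equation}\label{eq:waste}
0\leq r^2d(E)\leq c(E)-\sum_{\alpha\in E}\max\{m_\alpha-1,0\}+r\sum_vD(C_v).
\end{equation}
\end{lem}
\begin{pf}
The function $D$ is submodular because $\beta$ is additive, and $D(E)=d(E)$. Fix $A\subseteq E$ and let $E'=E\setminus A$. Then $\rho(E')=\rho(E)-I_E(A)$ and $d(E')=d(E)-D(A)$. By supermodularity,
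\begin{equation*}
I_{E'}(E'_v)=I_E(A\cup E_v)-I_E(A)\geq I_E(E_v)-I_E(A_v).
\end{equation*}
Since $\sum_v\beta(A_v)=k\beta(A)$, it follows that
\begin{equation*}
\eta(E')-\eta(E)\leq\sum_vI_E(A_v)-kI_E(A)=kD(A)-\sum_vD(A_v).
\end{equation*}
The hypothesis $\Phi_\lambda(E')\geq\Phi_\lambda(E)$ now yields
\begin{equation}\label{eq:step}
\sum_vD(A_v)\leq(k+\lambda)D(A).
\end{equation}
By Lemma~\ref{lem:cover} the left side is at least $kD(A)$, so $D(A)\geq0$.

Apply \eqref{eq:step} to $A=E_T$ with $|T|=j$. Each $v\in T$ contributes $D(E_T)$ to the left side. Summing over $T$, we get
\begin{equation*}
(j+1)\sum_{|T'|=j+1}D(E_{T'})\leq(k+\lambda-j)\sum_{|T|=j}D(E_T),
\end{equation*}
and \eqref{eq:growth} follows by induction.

Finally, substitute $I_E=\beta-D$ in \eqref{eq:slack}. As $D(U)\geq0$ and $\beta(\{\alpha\})\geq1/r$,
\begin{equation*}
\Delta(E)\geq\sum_v\beta(C_v)-\beta(U)-\sum_vD(C_v)\geq\frac1r\sum_{\alpha\in E}\max\{m_\alpha-1,0\}-\sum_vD(C_v).
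\end{equation*}
Together with \eqref{eq:d}, this proves \eqref{eq:waste}.
\end{pf}

Given a regular set $E^0$ and a $k$-set $S$, call $v\in S$ \emph{passive in $S$} if $v$ makes no request of $E^0$ with support $S$. Our first application shows that in a nearly optimal shuffle, most requests have at most one passive node in their support.

\begin{lem}\label{lem:passive}
Let $E^0$ be regular, and let $h$ be a positive integer with $(h+1)\sqrt{2r+3}<3r$. The value $h=1$ is allowed for all $r\geq2$. Then at most $10r^2\Delta(E^0)/h$ requests of $E^0$ have more than $h$ passive nodes in their support.
\end{lem}
\begin{pf}
Let $W$ be the set of these requests. Put $c=h/4$ on $W$ and $c=0$ elsewhere, and let $E$ minimize $\Phi_{1/2}$ among the subsets of $E^0$. In each support $S$ of a request of $W$, select $h+1$ passive nodes. Let $C_v$ be the union of the sets $E_S$ over those $S$ in which $v$ is selected. Then $C_v\subseteq E_v^{\st}$, and $\sum_\alpha\max\{m_\alpha-1,0\}=4c(E)$.

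The function $D$ is subadditive on disjoint sets, and $\binom{k+1/2}{k}=\prod_{i=1}^k\frac{2i+1}{2i}\leq\sqrt{2k+1}$. So \eqref{eq:growth} and \eqref{eq:d} give
\begin{equation*}
r\sum_vD(C_v)\leq r(h+1)\sum_{|S|=k}D(E_S)\leq\frac{(h+1)\sqrt{2r+3}}{r}\,c(E).
\end{equation*}
The last coefficient is less than $3$, so \eqref{eq:waste} forces $c(E)=0$ and $d(E)=0$. Therefore $\Phi_{1/2}(E^0)\geq\Phi_{1/2}(E)\geq0$, and so $d(E^0)\leq2\eta(E^0)\leq2\Delta(E^0)$. By \eqref{eq:d}, $h|W|/4=c(E^0)\leq(2r^2+r)\Delta(E^0)$, which proves the lemma.
\end{pf}

\subsection{Placements with few files}
We now show that a small number of files forces passive nodes. In this subsection only files with $|F_n|=r$ are considered. Let $\deg(T)$ be the number of such files with $T\subseteq F_n$.

\begin{dfn}
Fix a real number $m\geq1$. A set $\Pi$ of at least two nodes is a core if $\deg(\Pi)>\deg(\Pi-v)/m$ for every $v\in\Pi$. A request $(u,n)$ is generic if $u$ belongs to no core contained in $F_n+u$.
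\end{dfn}

So a generic request whose support contains a core $\Pi$ is stored at every node of $\Pi$. In particular, with respect to the set of generic requests, the nodes of $\Pi$ are passive in every $k$-set containing $\Pi$.

\begin{lem}\label{lem:core}
At most $r2^rmN$ requests are not generic. Moreover, for each file $n$, either $F_n$ contains a core or $\deg(F_n)\leq M/m^{r-1}$.
\end{lem}
\begin{pf}
If $(u,n)$ is not generic, then $\deg(T+u)>\deg(T)/m$ for some $T\subseteq F_n$. For a given $T$ there are at most $rm$ such nodes $u$, because $\sum_{u\notin T}\deg(T+u)\leq r\deg(T)$. This proves the first claim.

Among the nonempty sets $\Pi\subseteq F_n$ that maximize $m^{|\Pi|}\deg(\Pi)$, choose a smallest one. If $|\Pi|\geq2$, then $\Pi$ is a core. If $|\Pi|=1$, then $m^r\deg(F_n)\leq m\deg(\Pi)\leq mM$.
\end{pf}

\section{Schemes with asymptotically optimal load}\label{threshold}
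We begin with the known scheme which shows that the constant in Theorem~\ref{thm:threshold} is best possible.

\begin{example}[\cite{WCYT,ZCJ}]\label{ex:halves}
Let $K$ be even and split the nodes into two halves. Store one file at each $r$-set that meets both halves. All nodes store the same number of files, and
\begin{equation*}
N=\binom Kr-2\binom{K/2}r=\big(1-2^{1-r}+o(1)\big)\binom Kr .
\end{equation*}
Let $S$ be a $k$-set meeting both halves. If one half contains a single node of $S$, then $S$ supports $r$ requests, and this node sends their XOR. Otherwise $S$ supports $r+1$ requests. Each requested value is then cut into $r$ pieces, one for each node that stores it, and every node of $S$ sends the XOR of its $r$ pieces. In both cases every transmitted bit serves $r$ nodes, so $L=L^*$.
\end{example}

For an $r$-uniform hypergraph, call a $k$-set \emph{bad} if it contains at least $1$ and at most $r-1$ edges. The nonempty hypergraphs without bad sets are the families of bases of paving matroids. The first paragraph of the next proof recalls their classical description by partitions \cite{Har}.

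\begin{lem}\label{lem:paving}
Let $r\geq2$ and $\varepsilon>0$, and let $s$ be sufficiently large. An $r$-uniform hypergraph on $s$ vertices with at least one edge and no bad set has a vertex of degree at least $(1-2^{1-r}-\varepsilon)\binom{s-1}{r-1}$.
\end{lem}
\begin{pf}
Call a set free if it contains no edge. Suppose that $A$ is free, $T\subseteq A$, $|T|=r-1$, $v\notin A$ and $T+v$ is free. For $x\in A\setminus T$, the $k$-set $T+x+v$ contains two non-edges, so it is free. We may therefore exchange the elements of $T$ one at a time, and we find that $A+v$ is free. It follows that two free sets sharing $r-1$ vertices have a free union. Call the maximal free sets \emph{blocks}. Every $(r-1)$-set lies in exactly one block, every non-edge lies in a block, and no block contains all vertices.

Put $\gamma=\varepsilon/k$, and call a block large if it has at least $\gamma s$ vertices. A vertex lies in at most $\binom{s-1}{r-2}\gamma s\leq r\gamma\binom{s-1}{r-1}$ non-edges whose block is not large. So we are done if some vertex is in no large block.

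Otherwise there are at least two large blocks. Any two blocks share fewer than $r$ vertices. Hence for large $s$ there are at most $2/\gamma$ large blocks, the smallest of them has at most $(s+r)/2$ vertices, and it has a vertex $v$ in no other large block. This block contains at most $(2^{1-r}+\gamma)\binom{s-1}{r-1}$ non-edges through $v$. So $v$ has the required degree.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $N\leq(1-2^{1-r}-3\varepsilon)\binom Kr$ along a subsequence, for some $\varepsilon>0$. By balance, for large $K$,
\begin{equation}\label{eq:M}
M\leq(1-2^{1-r}-2\varepsilon)\binom{K-1}{r-1}\leq K^{r-1}.
\end{equation}
Let $\mathcal F$ be the $r$-uniform hypergraph of the sets $F_n$ of size $r$, taken without multiplicity.

\emph{Step 1: $\mathcal F$ has $o(K^{r+1})$ bad sets.} Apply \eqref{eq:LMYA} to the set of all requests, and use $\frac1j=\frac1r-\frac{j-r}{r^2}+\frac{(j-r)^2}{jr^2}$. We get
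\begin{equation*}
L\geq\frac1{KN}\sum_n\frac{K-|F_n|}{|F_n|}=L^*+\frac1{r^2N}\sum_n\frac{(|F_n|-r)^2}{|F_n|}.
\end{equation*}
Each nonzero term of the last sum is at least $1/k$, so all but $o(N)$ files have $|F_n|=r$. The set $E^0$ of requests for the files with $|F_n|=r$ thus has size $(1-o(1))KN$. Since $\rho\leq LKN$, every $E\subseteq E^0$ satisfies
\begin{equation}\label{eq:near}
\Delta(E)\leq(1+o(1))KN-|E|.
\end{equation}
In particular $\Delta(E^0)=o(KN)=o(K^{r+1})$. A bad set supports a request of $E^0$ and has at least two passive nodes. Lemma~\ref{lem:passive} with $h=1$ completes this step.

\emph{Step 2: $|\mathcal F|\geq\kappa\binom Kr$ for a constant $\kappa>0$.} Define $\gamma$ by $(10r^2+1)r2^r\gamma=\frac14$, put $m=\gamma K$, and let $E^1\subseteq E^0$ be the set of generic requests. By Lemma~\ref{lem:core} and \eqref{eq:near}, both $KN-|E^1|$ and $\Delta(E^1)$ are at most $(r2^r\gamma+o(1))KN$. Apply Lemma~\ref{lem:passive} to $E^1$ with $h=1$. For large $K$, at least $KN/2$ requests of $E^1$ have at most one passive node in their support. Their supports contain no core, and they involve at least $N/2$ files. By Lemma~\ref{lem:core} and \eqref{eq:M}, each of these files satisfies
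\begin{equation*}
1\leq\deg(F_n)\leq M/(\gamma K)^{r-1}\leq\gamma^{1-r}.
\end{equation*}
Hence $M\geq(\gamma K)^{r-1}$, which gives $N=\Omega(K^r)$ by balance. Also $|\mathcal F|\geq\gamma^{r-1}N/2$.

\emph{Step 3: sampling.} Let $s$ be a large constant, and choose nodes $z_1,\ldots,z_s$ independently and uniformly. Let $\mathcal G$ consist of the $r$-sets $J\subseteq[s]$ with $\{z_i:i\in J\}\in\mathcal F$. Given $z_i$, the degree of $i$ divided by $\binom{s-1}{r-1}$ has mean at most $1-2^{1-r}-2\varepsilon$, by \eqref{eq:M}. It changes by at most $(r-1)/(s-1)$ when one other $z_j$ is changed. By McDiarmid's inequality, we can fix $s$ so that Lemma~\ref{lem:paving} applies and, with probability at least $1-\kappa/2$, all degrees of $\mathcal G$ are less than $(1-2^{1-r}-\varepsilon)\binom{s-1}{r-1}$.

Now let $K\to\infty$. By Step 1, with probability $1-o(1)$ the $z_i$ are distinct and $\mathcal G$ has no bad set. By Step 2, $\mathcal G$ has an edge with probability at least $\kappa-o(1)$. So all three events can occur together, which contradicts Lemma~\ref{lem:paving}.
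\end{pf}

\section{New relay schemes}\label{relay}
We turn to balanced regular schemes with $N=o(K^r)$. Here $M=o(K^{r-1})$, so we can choose $m=o(K)$ with $m^{r-1}>M$. By Lemma~\ref{lem:core},
\begin{equation}\label{eq:sparse}
\text{every $F_n$ contains a core, and all but $o(KN)$ requests are generic.}
\end{equation}

\begin{rmk}\label{rmk:pda}
In this range multicast groups cannot achieve a gain above $r-1$. Suppose that a node sends an XOR of packets that it stores, and that each of $r$ receivers stores all summands except the one it wants. Then the sender and the receivers form the common support of the $r$ requests. This support contains a core, and the core contains a receiver, so one of the requests is not generic. Such XORs therefore deliver only a fraction $o(1)$ of the data. Every other XOR serves at most $r-1$ nodes.
\end{rmk}

A coded packet that is known to two nodes needs only one of them as its sender. The other node can subtract it, and so can receive a second packet at no cost. The next example uses this through a chain of XORs, like the one in \cite[Example VI.2]{XXGL}.

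\begin{example}\label{ex:pentagon}
Let $K=q^2$ and identify the nodes with $[q]^2$. There is one file for each tuple $(x,y,z;v_1,\ldots,v_{r-2})$, where $x,y,z\in[q]$ and the $v_j$ are nodes. It is stored at $(x,y)$, $(y,z)$ and $v_1,\ldots,v_{r-2}$. Thus $N=K^{r-1/2}$. For the $o(N)$ files in which some of these nodes coincide, we add evenly spread extra copies. The schemes are then regular and balanced.

Consider a tuple $(x_0,\ldots,x_4;v_1,\ldots,v_{r-2})$, with the indices of $x$ taken modulo $5$. Put $u_i=(x_i,x_{i+1})$ and $f_i=(x_i,x_{i+1},x_{i+2};v_1,\ldots,v_{r-2})$. Let $f_{i,j}$ be obtained from $f_i$ by replacing $v_j$ with $u_{i+3}$. The tuple serves the $4r-3$ pairs
\begin{equation*}
(u_{i+3},f_i)\quad(0\leq i\leq4),\qquad (v_j,f_{i,j})\quad(1\leq i\leq4,\ 1\leq j\leq r-2).
\end{equation*}
Each of these $4r-3$ positions defines a bijection from the tuples to the $KN$ pairs of a node and a file. Cut each $w_{u,n}$ into $4r-3$ equal pieces, one for each position, and write $\tilde w$ for the relevant piece. Put
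\begin{equation*}
y_0=\tilde w_{u_3,f_0},\qquad y_i=\tilde w_{u_{i+3},f_i}\oplus\bigoplus_{j=1}^{r-2}\tilde w_{v_j,f_{i,j}}\quad(1\leq i\leq4).
\end{equation*}
Node $u_i$ knows $y_{i-1}$ and $y_i$. For $1\leq i\leq4$ it sends $y_{i-1}\oplus y_i$. Since each $v_j$ knows $y_0$, all nodes of the tuple learn all five $y_i$. Each of them stores the other summands of any $y_i$ that it needs. Hence $L=4/(4r-3)$, and $g^*(r)\geq r-\frac34$.
\end{example}

For large $r$ we use larger cores. The packets travel along copies of the following hypergraph.

\begin{dfn}[Relay template]\label{def:template}
Let $a\geq3$ and $t=r-a\geq1$ be integers with
\begin{equation}\label{eq:a}
t+1\leq\binom{2a+1}{a}-(a+1)-a\binom{a+1}{2}.
\end{equation}
Take disjoint sets $P$, $H$ and $\Lambda$ of sizes $a+1$, $a$ and $t+1$. Fix an $a$-set $P'\subset P$ and a $t$-set $\Lambda'\subset\Lambda$. For $v\in H$ put $J_v=P'$. For $v\in\Lambda$ choose distinct $a$-sets $J_v\subseteq P\cup H$, each with at least two elements in $H$; this is possible by \eqref{eq:a}. The template has the vertex set $P\cup H\cup\Lambda$. Its edges are $P$ and the $k$ sets $J_v+v$ with $v\in H\cup\Lambda$.

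The root is the pair $(P,\Lambda')$. The $v$-carrier is the pair $(J_v+v,\Lambda')$ if $v\in H$, and the pair $(J_v+v,\Lambda-v)$ if $v\in\Lambda$.
\end{dfn}

The template has $k+a+1$ vertices. The root and each carrier occupy $k$ of them, and \emph{these $k$ vertices contain exactly one edge}. For the root and for the $v$-carriers with $v\in H$, the reason is that they have only $a+1$ vertices in $P\cup H$, at most one of which lies in $H$. For $v\in\Lambda$, the $v$-carrier meets $P\cup H$ in the $a$-set $J_v$, and these sets are distinct.

\begin{thm}\label{thm:relay}
Let $r$ and $a$ be as in Definition~\ref{def:template}, and let $\delta=1/(8k)$. There is a balanced sequence of regular schemes with $N=O(K^{r-\delta})$ and $B=O(K^{a+1})$ that achieves the gain
\begin{equation*}
r-\frac{a(a+1)}{r+1}.
\end{equation*}
The shuffle uses only XORs and has two rounds.
\end{thm}
\begin{pf}
Let $\Gamma$ be a random $(a+1)$-uniform hypergraph on $[K]$ with edge probability $K^{-\delta}$. A \emph{copy} is an injection from the template to $[K]$ that maps edges to edges of $\Gamma$.

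Fix an injection from the $k$ vertices of the root, or of one carrier, to $[K]$. Count its injective extensions to the template under which the other $k$ edges are mapped into $\Gamma$. The mean of this number is $(1-o(1))K^{a+1-k\delta}=(1-o(1))K^{a+7/8}$. Each of these $k$ edges contains a new vertex. For $j\geq1$, there are $O(K^j)$ possible edges with $j$ nodes outside the fixed image, and each affects $O(K^{a+1-j})$ extensions. The squares of these bounds sum to $O(K^{2a+1})$. By McDiarmid's inequality, a deviation of $K^{a+3/4}$ has probability $\exp(-\Omega(\sqrt K))$. By a union bound and Chernoff's inequality, we may fix $\Gamma$ so that all these counts are $(1+o(1))K^{a+7/8}$ and all degrees are $(1+o(1))K^{-\delta}\binom{K-1}a$.

\emph{Map phase.} There is one file for each pair $(\Pi,R')$, where $\Pi\in\Gamma$ and $R'$ is a $(t-1)$-set disjoint from $\Pi$. It is stored at the $r$ nodes of $\Pi\cup R'$. The degree condition shows that the placement is balanced and that $N=O(K^{r-\delta})$.

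A \emph{group} is a pair $G=(\Pi,R)$, where $\Pi\in\Gamma$ and $R$ is a $t$-set disjoint from $\Pi$. Put
\begin{equation*}
Y_G=\bigoplus_{u\in R}w_{u,(\Pi,R-u)}.
\end{equation*}
Every request occurs in exactly one $Y_G$, so there are $N(K-r)/t$ groups. All nodes of $\Pi$ know $Y_G$, and each $u\in R$ knows all summands except its own. It therefore suffices to deliver $Y_G$ to the nodes of $R$, for every $G$.

\emph{Shuffle phase.} Choose an integer $z$ such that $az/(a!\,t!)$ is $(1+o(1))K^{a+7/8}$ and is an upper bound for all the extension counts. Each group $G=(\Pi,R)$ then has the following two properties.
\begin{itemize}
\item It is the image of the root in at most $(a+1)az$ copies, and in at least $(1-o(1))(a+1)az$ copies.
\item For each $v\in H\cup\Lambda$ and $x\in\Pi$, at most $az$ copies map the $v$-carrier to $G$ and $v$ to $x$.
\end{itemize}
Cut $Y_G$ into $(a+1)(a+k)z$ equal packets; we may take $B$ equal to this number. Declare $(a+1)az$ of them \emph{hidden}. Each copy $\varphi$ is given its own hidden packet $y_\varphi$ from the image of its root. The $o(z)$ unused hidden packets of $G$ are sent directly by a node of $\Pi$. The other $(a+1)kz$ packets are \emph{open}. For each $v\in H\cup\Lambda$, each node of $\Pi$ is made the sender of $z$ open packets, which are said to have type $v$.

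Fix $v$ and $x\in\Pi$. There are $az$ open packets of $G$ with type $v$ whose sender is not $x$. For each copy $\varphi$ that maps the $v$-carrier to $G$ and $v$ to $x$, we add $y_\varphi$ to a different one of these packets, and we say that it is \emph{addressed} to $x$. So an open packet carries at most one hidden packet for each node of $\Pi$ other than its sender. The resulting sums are broadcast, first those with type in $H$ and then those with type in $\Lambda$.

\emph{Reduce phase.} Consider a sum of type $v\in H$. A hidden packet $y_\varphi$ in it, addressed to $x$, is known to all nodes of $\Pi-x=\varphi(P')$, since they lie in $\varphi(P)$. So the sender can form the sum. Also $x$ knows the open packet and the hidden packets addressed to the other nodes, so it recovers $y_\varphi$. After the first round, each $y_\varphi$ is therefore known to all of $\varphi(P\cup H)$.

For $v\in\Lambda$ we have $J_v\subseteq P\cup H$, so the same argument applies to the second round. After it, each $y_\varphi$ is known to all of $\varphi(\Lambda)$.

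Now let $G=(\Pi,R)$ and $u\in R$. If $\varphi$ maps the root or a carrier to $G$, then $u\in\varphi(\Lambda)$, so $u$ knows $y_\varphi$. Thus $u$ knows the hidden packets of $G$, and it can cancel everything that was added to the open packets of $G$. It recovers $Y_G$.

The transmissions for each group amount to a fraction $k/(k+a)+o(1)$ of the length of $Y_G$. Hence $L=(1+o(1))\frac{k}{t(k+a)}$, and the gain is
\begin{equation*}
\frac{(r-a)(r+1+a)}{r+1}=r-\frac{a(a+1)}{r+1}.
\end{equation*}
\end{pf}

For example, $r=84$ and $a=4$ satisfy \eqref{eq:a} and give a gain above $83.76$. In general, the right side of \eqref{eq:a} counts the $a$-subsets of $P\cup H$ with at least two elements in $H$. It is therefore at least $\binom{a}{\lfloor a/2\rfloor}^2\geq4^a/(a+1)^2$. For large $r$, take the least $a$ with $4^a\geq r(a+1)^2$. Then $a=\frac12\log r+O(\log\log r)$, and
\begin{equation}\label{eq:lower}
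g^*(r)\geq r-\frac{\log^2r+O(\log r\log\log r)}{4r}.
\end{equation}

\section{Optimality of the relay schemes}\label{converse}
We first explain informally where the constant $\frac14$ comes from. Suppose that a relay scheme has cores of size about $a$, and that about $\lambda$ extra nodes handle each hidden packet. Then the loss of gain is about $a\lambda/r$. The roughly $r$ carriers of a hidden packet must each contain their own core and no other. Bollob\'as's set-pair inequality \cite{Bol} suggests that this needs $\binom{a+\lambda}a\gtrsim r$, and hence $a\lambda\gtrsim\frac14\log^2r$. In the proof, \eqref{eq:growth} takes the place of the set-pair inequality and applies to every shuffle. A nested sequence of extremal sets deals with cores of different sizes.

\begin{thm}\label{thm:converse}
Let $r$ be sufficiently large, and put $h=\lceil\log^3r\rceil$ and $\ell=\frac12\log(r/h^4)$. Consider a regular scheme and a number $m\geq1$ such that every $F_n$ contains a core. Then the set $E^0$ of generic requests satisfies
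\begin{equation*}
\Big(1+\frac{10\ell^2}h+\frac{\ell^2}r\Big)\Delta(E^0)\geq\Big(1-\frac1h\Big)\frac{\ell^2}{r^2}\,|E^0|.
\end{equation*}
\end{thm}
\begin{pf}
Write $\Delta=\Delta(E^0)$. Call a request of $E^0$ \emph{tame} if its support has at most $h$ passive nodes, and let $\tau$ be the number of tame requests. By Lemma~\ref{lem:passive},
\begin{equation}\label{eq:tame}
\tau\geq|E^0|-10r^2\Delta/h .
\end{equation}
For each tame $\alpha$ fix a core $\Pi_\alpha\subseteq S(\alpha)$, and put $c(\alpha)=|\Pi_\alpha|-1$. Its nodes are passive, so $1\leq c(\alpha)<h$. Put $c=0$ on the other requests.

For $a=1,\ldots,h$ in turn, put $\lambda_a=\ell^2/a$, and let $E^a$ minimize $\Phi_{\lambda_a}$ among the subsets of $E^{a-1}$. Write $d_a=d(E^a)$ for $0\leq a\leq h$. We claim that
\begin{equation}\label{eq:claim}
r^2d_a\leq\sum_{\alpha\in E^0:\ c(\alpha)>a}c(\alpha)+\frac{|E^0|}h\qquad(1\leq a\leq h).
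\end{equation}

Fix $a$, write $E=E^a$ and $\lambda=\lambda_a$, and let $D$ be as in Lemma~\ref{lem:growth}. Put $q=a/(a+\lambda)$, and give each set $T$ of at most $k$ nodes the weight $x_T=q^{|T|}(1-q)^{k-|T|}$. For $y\geq0$ we have $\sum_{j\leq k}\binom{k+\lambda}jy^j\leq(1+y)^{k+\lambda}$, since the remainder in Taylor's theorem is nonnegative. Taking $y=q/(1-q)$, we obtain from \eqref{eq:growth} that
\begin{equation}\label{eq:biased}
\sum_Tx_TD(E_T)\leq(1-q)^{-\lambda}d_a .
\end{equation}

Let $Z(T)$ be the union of the cores contained in $T$. For a node $v$, let $\mathcal T_v$ be the family of sets $T$ with $|T|\leq k$, $v\in Z(T)$ and $|Z(T)|\leq h$. As the requests of $E$ are generic, $E_T\subseteq E_v^{\st}$ for every $T\in\mathcal T_v$.

Suppose that $\alpha\in E$ is tame, $c(\alpha)\leq a$ and $v\in\Pi_\alpha$. If $\Pi_\alpha\subseteq T\subseteq S(\alpha)$, then all nodes of $Z(T)$ are passive in $S(\alpha)$, so $T\in\mathcal T_v$. These sets $T$ have total weight $q^{|\Pi_\alpha|}\geq q^{a+1}$. Apply part 2) of Lemma~\ref{lem:cover} to $D$ and the sets $E_T$ with $T\in\mathcal T_v$. We get a set $C_v\subseteq E_v^{\st}$ that contains all such $\alpha$ and satisfies
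\begin{equation*}
D(C_v)\leq q^{-a-1}\sum_{T\in\mathcal T_v}x_TD(E_T).
\end{equation*}
Each $T$ lies in at most $h$ of the families $\mathcal T_v$. By \eqref{eq:biased},
\begin{equation*}
\sum_vD(C_v)\leq h\,q^{-1}\,q^{-a}(1-q)^{-\lambda}\,d_a .
\end{equation*}
Here $q^{-1}\leq1+\ell^2\leq h$, and $r^2d_a\leq c(E)\leq h|E^0|$ by \eqref{eq:d}. The binary entropy function satisfies $H_2(q)\leq2\sqrt{q(1-q)}$, so
\begin{equation*}
q^{-a}(1-q)^{-\lambda}=2^{(a+\lambda)H_2(q)}\leq2^{2\sqrt{a\lambda}}=4^\ell=r/h^4 .
\end{equation*}
Altogether $r\sum_vD(C_v)\leq|E^0|/h$. Every tame $\alpha\in E$ with $c(\alpha)\leq a$ lies in at least $c(\alpha)+1$ of the sets $C_v$. So its bonus is cancelled in \eqref{eq:waste}, and \eqref{eq:claim} follows.

By \eqref{eq:d} we have $r^2d_0=c(E^0)-r\Delta$. Subtracting \eqref{eq:claim} gives
\begin{equation}\label{eq:drop}
r^2(d_0-d_a)\geq\sum_{\alpha\in E^0:\ c(\alpha)\leq a}c(\alpha)-r\Delta-\frac{|E^0|}h .
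\end{equation}
The choice of $E^a$ gives $\eta(E^{a-1})-\eta(E^a)\geq\lambda_a(d_{a-1}-d_a)$. Add these inequalities, use $\eta(E^h)\geq0$, and sum by parts with $\lambda_{h+1}=0$. Then
\begin{equation*}
\Delta\geq\eta(E^0)\geq\sum_{a=1}^h(\lambda_a-\lambda_{a+1})(d_0-d_a).
\end{equation*}
The coefficients $\lambda_a-\lambda_{a+1}$ are positive and sum to $\ell^2$. When \eqref{eq:drop} is substituted, each tame request contributes $c(\alpha)\lambda_{c(\alpha)}=\ell^2$. Hence
\begin{equation*}
r^2\Delta\geq\ell^2\Big(\tau-r\Delta-\frac{|E^0|}h\Big).
\end{equation*}
The theorem now follows from \eqref{eq:tame}.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:gain}]
The lower bounds are Example~\ref{ex:pentagon} and \eqref{eq:lower}. For the upper bounds, fix $r$ and take a balanced sequence of regular schemes with $N=o(K^r)$. Choose $m$ so that \eqref{eq:sparse} holds, and let $E^0$ be the set of generic requests. Then $|E^0|=(1-o(1))KN$, so
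\begin{equation*}
L\geq\frac{\rho(E^0)}{KN}=\frac{1-o(1)}r\Big(1+\frac{\Delta(E^0)}{|E^0|}\Big).
\end{equation*}
Every support contains a core, and so has at least two passive nodes. Lemma~\ref{lem:passive} with $h=1$ gives $\Delta(E^0)/|E^0|\geq1/(10r^2)$. Hence $g^*(r)\leq r-\frac r{10r^2+1}\leq r-\frac1{11r}$.

For large $r$ we apply Theorem~\ref{thm:converse} instead. There $\ell=\frac12\log r-O(\log\log r)$ and $\ell^2/h=O(1/\log r)$, so
\begin{equation*}
\frac{\Delta(E^0)}{|E^0|}\geq\frac{\log^2r-O(\log r\log\log r)}{4r^2}.
\end{equation*}
This gives the upper bound that matches \eqref{eq:lower}.
\end{pf}

\section{Conclusion}\label{conclusion}
We studied the number of files in coded distributed computing with fixed computation load and balanced storage, allowing arbitrary shuffles. An asymptotically optimal load needs $(1-2^{1-r}+o(1))\binom Kr$ files, and at this threshold multicast groups are enough. For regular schemes with $o(K^r)$ files the picture changes. Multicast groups lose a whole unit of gain, while the best shuffles lose only $(\frac14+o(1))(\log^2r)/r$ for large $r$.

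Our theorems let $K$ tend to infinity for each fixed $r$, and make no claim when $r$ grows with $K$. The schemes of Theorem~\ref{thm:relay} need very large $K$ and save only a small power of $K$. Example~\ref{ex:pentagon} is explicit and saves a factor $\sqrt K$, but its gain is smaller. This suggests the first question below.

\begin{ques}
For fixed $r$ and $0<\delta<1$, what is the best gain of balanced regular schemes with $O(K^{r-\delta})$ files?
\end{ques}

\begin{ques}
Determine $g^*(r)$ for small $r$. In particular, is $g^*(2)=\frac54$?
\end{ques}

\end{document}
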